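# A Blessing from Improper Advice: Resolving a Conjecture on Human-AI Learning with Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a machine advises a human, each may hold information that the other lacks, and both must learn how to work together. Bordt and von Luxburg (2022) conjectured that with binary recommendations, binary actions and $N$ policies per player, the minimax regret over $T$ rounds is at least of order $\sqrt{TN\ln N}$. In this paper, we resolve the conjecture, in whose setting recommendations are evidence about hidden information, as in super-policy learning. The conjecture is false as stated: for long horizons, the regret is $o(\sqrt{TN\ln N})$ as $N$ grows. It is true, and tight, for *proper* players, who commit to one of their own policies in each round. The lower bound rests on an optimal bound on the interactive communication complexity of the light bulb problem.

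## 1 Introduction

Many consequential decisions are now made by a person after an algorithm has suggested one. Wang, Shi and Qi (2022) observed that such a suggestion carries information about variables that only the recommender sees. A *super-policy*, which takes current and past recommendations as inputs, can therefore outperform both the recommender and every policy that ignores it. Their recommender is fixed and their data are offline.

We study a related online problem in which both parties learn. In the two-player bandit of Bordt and von Luxburg (2022), each player has private contexts and a private class of $N$ policies. For binary recommendations and actions, those authors obtained regret $\sqrt{8TN\ln N}$ by letting the human tell the machine which policy to use. They conjectured that no pair of algorithms can improve on this order.

### 1.1 Motivating Examples

**A machine that sees more.** A screening program reads a genome and raises or withholds an alert. The physician cannot inspect the genome, so the alerts are her only evidence about it.

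**A human who sees more.** The physician examines the patient and sometimes overrides the alert. The program learns about the examination only through her decisions and their outcomes.

**Summary.** The best alert rule depends on the override rule, and conversely. Whatever the players tell each other must pass through decisions that also determine their reward.

### 1.2 Contribution: Resolving the Conjecture

Our contribution has three parts. First, we disprove the conjecture in its original model, which places no restriction on the algorithms (Theorem 5.2). Second, we show that $\min\{T,\sqrt{TN\ln N}\}$ is the exact minimax order for proper players, with no side channel needed to attain it (Theorem 5.1). Third, we prove that detecting a $\rho$-correlated pair between two lists of $N$ short vectors requires $\Omega(N\ln N/\rho^2)$ bits of communication, however many rounds are used (Theorem 3.1).

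### 1.3 Related Work

The use of an agent's intended action as a covariate also appears in Bareinboim, Forney and Pearl (2015) and Stensrud and Sarvet (2022). The closest work to ours is Bordt and von Luxburg (2022). Their $\Omega(\sqrt{TN})$ lower bound uses $N$ different recommendations, so it does not cover the binary case. Signalling through actions is familiar from multi-player bandits (Boursier and Perchet, 2019).

The light bulb problem is due to Valiant (1988). For a single pair of vectors, the $\Omega(\rho^{-2})$ communication bound is due to Chakrabarti and Regev (2012) and Hadar et al. (2019). Dagan and Shamir (2018) study correlation detection when the samples, rather than the coordinates, are distributed. The logarithm in our bound is not automatic, since an exactly equal pair can be detected with $O(N)$ bits (Håstad and Wigderson, 2007). Their protocol inspired the example in Section 2.2.

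Our algorithm borrows matching pursuit (Mallat and Zhang, 1993), hashing for heavy entries (Charikar et al., 2002) and low-variance exploration designs (Dudík et al., 2011). Lemma 4.1 combines implicit exploration (Neu, 2015) with an optimistic index in the spirit of Audibert and Bubeck (2009) and Cutkosky et al. (2020).

## 2 Joint Super-Policy Learning

### 2.1 The Two-Player Contextual Bandit

In each round, a tuple $(x,z,Y(1),Y(-1))$ with $Y(\pm1)\in[0,1]$ is drawn independently from an unknown distribution. The machine sees $x$ and recommends $r\in\{\pm1\}$. The human sees $(r,z)$ and chooses $a\in\{\pm1\}$. Both then observe $a$ and $Y(a)$.

The machine alone knows its policies $f_1,\dots,f_N$, which map $x$ to $r$. The human alone knows her super-policies $g_1,\dots,g_N$, which map $(r,z)$ to $a$. Write $\pi_{ij}(x,z)=g_j(f_i(x),z)$.

A *strategy* is a pair $(f,g)$ of functions with values in $[-1,1]$, giving the means of the players' randomized outputs. Its expected reward $V(f,g)$ is affine in each argument. Let $V^*=\max_{i,j}V(f_i,g_j)$. The regret is $TV^*$ minus the expected total reward, and $R_T(N)$ denotes its minimax value.

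**Conjecture** (Bordt and von Luxburg, 2022, Section 7). *There is a universal $c>0$ such that $R_T(N)\ge c\sqrt{TN\ln N}$.*

Since regret is at most $T$, the conjecture concerns sufficiently long horizons. We refute it even if "sufficiently long" may depend arbitrarily on $N$.

We call the players *proper* if, before each round's contexts are drawn, each selects one of its own policies and then follows it. The selection may use anything that player has seen. The corresponding minimax regret is $R_T^{\rm prop}(N)$.

### 2.2 An Illustrative Example

Let $x,z$ be independent and uniform on $\{\pm1\}^N$, with $N$ odd. Take $f_i(x)=x_i$ and $g_j(r,z)=rz_j$. Let the mean reward be $1/2+\varepsilon a x_Iz_J$ for a hidden pair $(I,J)$. Testing each machine policy against all human policies takes about $N\ln N/\varepsilon^2$ rounds.

Suppose instead that the machine recommends the majority vote of its policies. Then $ra(2Y-1)z_j$ has mean of order $\varepsilon/\sqrt N$ for $j=J$, and mean zero otherwise. After $O(N/\varepsilon^2)$ rounds, the human can discard 99% of her policies and most likely keep $g_J$.

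### 2.3 When does the shortcut apply?

Three obstacles arise in general. Unusual recommendations may be expensive. The other pairs may drown out the signal of the best one. Finally, a human policy may respond strongly to a machine policy that is poor for other reasons. We show that each obstacle can either be removed cheaply or be turned into a good improper strategy.

## 3 Recovering Private Information from Recommendations

We first show that a sequence of recommendations can carry a message without changing the expected reward.

**Lemma 3.1.** *Let $(f,g)$ be a strategy with $|f|\le1-2t$ on a set $I$ of probability at least $\alpha$, where $t,\alpha>0$. The machine can send $\ell$ bits in $O(\ell/(t\alpha^2))$ rounds, with error probability $e^{-\Omega(\ell)}$ and average expected reward exactly $V(f,g)$. The same holds for the human, with $g$ in place of $f$.*

The next result supplies a short proxy for a private context, leaving a residual that is small in every direction.

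**Lemma 3.2.** *For large $N$ and any distribution on $\{\pm1\}^N$, there is a map $p$ into $[-1,1]^N$, taking $\exp(O(N/\ln N))$ values, such that $\xi=x-p(x)$ satisfies*
$$P(|c\cdot\xi|>\ln N)\le N^{-8}\quad\text{for every unit vector }c.$$
*Consequently, $\sum_i(E[u\xi_i])^2\le2\ln^2N$ whenever $|u|\le1$.*

There is also a limit to what any exchange can reveal. Let two parties hold tables $X,Z\in\{\pm1\}^{N\times D}$. Under $P_0$ all entries are independent and uniform. Under $P_\rho$, one uniformly chosen pair of rows $X_I,Z_J$ instead has correlation $\rho$ in each coordinate.

**Theorem 3.1.** *There are constants $c_0,C_0,N_0>0$ such that the following holds for $N\ge N_0$, $D\ge C_0\ln N$ and $\rho=9\sqrt{\ln N/D}$. Every randomized interactive protocol using at most $c_0ND$ bits satisfies*
$$P_\rho(\text{accept})\le P_0(\text{accept})+1/4.$$

Sending one whole table solves the problem, so the bound is optimal.

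## 4 Estimation and Algorithms

A *portfolio* is a list of entries $(\mathcal F_k,g^{(k)})$, where $g^{(k)}$ is a human strategy and $\mathcal F_k$ is a finite set of machine strategies. It contains the strategies $(f,g^{(k)})$ with $f\in\mathcal F_k$. Its *complexity* is $H=\sum_k\ln(4|\mathcal F_k|)$.

**Lemma 4.1.** *The players can attain expected regret $O(\sqrt{TH})$ against the best strategy in a portfolio, without a side channel. They can do so properly if the portfolio consists of their policies.*

The portfolio of all pairs has complexity $N\ln(4N)$. Our aim is to replace it with a much simpler one. For a small constant $\delta$, set
$$\varepsilon=\delta\sqrt{N\ln N/T},\qquad n=\ln N/\varepsilon^2,\qquad\kappa=\delta^{-2},\qquad\beta=\delta^4 .$$
Thus $T=\delta^2Nn$.

**Algorithm 1.**

1. Estimate the joint distribution of the policies' outputs from a short pilot sample.
2. Eliminate pairs until the surviving set $\mathcal E$ is within about $\kappa\varepsilon$ of optimal.
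3. Screen $\mathcal E$ by the procedure of Section S5 to obtain a portfolio.
4. Run Lemma 4.1 on that portfolio.

**Proposition 4.1.** *Fix $\delta$, let $N$ be large, and let $T$ be large given $N$. Step 3 lasts at most $\beta Nn$ rounds. Apart from $o(\sqrt T)$ rounds, its average expected reward is at least the smallest value in $\mathcal E$. It returns a portfolio of complexity at most $\beta N\ln N$ that includes a pair from $\mathcal E$.*

*Suppose also that $\mathcal E$ contains an optimal pair and that all its pairs have value at least $V^*-\kappa\varepsilon$. Then, with probability at least $1-\beta$, the portfolio contains a strategy of value at least $V^*-18\varepsilon$.*

The strategy found need not be a pair of policies. The next section shows that this freedom is essential.

## 5 Regret Guarantees

**Theorem 5.1** (Proper players). *For all sufficiently large $N$ and all $T\ge1$,*
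$$R_T^{\rm prop}(N)=\Theta\big(\min\{T,\sqrt{TN\ln N}\}\big).$$

**Theorem 5.2** (Unrestricted players).
$$\lim_{N\to\infty}\ \limsup_{T\to\infty}\ \frac{R_T(N)}{\sqrt{TN\ln N}}=0.$$

Theorem 5.2 disproves the conjecture, whether or not the human is given a side channel to the machine. Together, the theorems show that improper play improves the worst-case regret by an unbounded factor.

## 6 Conclusion

The conjectured rate is the exact cost of proper learning, and unrestricted players can beat it. Several questions remain. Theorem 5.2 does not determine the exact order of $R_T(N)$. Its proof needs very long horizons, and Algorithm 1 is not computationally efficient. We have also not treated larger action sets.

## Supplementary Material

Auxiliary notation is local to each section, except that S5 continues S4.

### S1 Proofs of Lemmas 3.1 and 3.2

*Lemma 3.1.* Let $k=\lceil1/t\rceil$. To send $b\in\{\pm1\}$, the machine uses a block of $k+2$ rounds. Outside $I$ it follows $f$. On $I$ it recommends $b$ in the first round and $-b$ in the second, and follows $(1+2/k)f$ in the rest. This is feasible because $(1+2t)(1-2t)\le1$. These strategies average to $f$, so the block earns $(k+2)V(f,g)$ in expectation.

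The difference of the first two recommendations has mean $2bP(I)$. Hence $O(\alpha^{-2})$ blocks deliver $b$ with error probability below any fixed constant, independently across bits. A code of constant rate and constant relative distance finishes the proof. The human's case is identical. ∎

*Lemma 3.2.* Start with $p=0$. While some $c$ violates the claim, update $p$ on the event $\{|c\cdot\xi|>\ln N\}$: add $\operatorname{sign}(c\cdot\xi)(\ln N)c$ and clip to $[-1,1]^N$. On that event, $\|\xi\|_2^2$ falls by at least $\ln^2N$.

Initially $\|\xi\|_2^2=N$. So there are at most $N^9$ steps, and each $x$ is updated at most $N/\ln^2N$ times. The steps and signs of these updates determine $p(x)$, which bounds the number of values.

Finally, $E(c\cdot\xi)^2\le\ln^2N+4N^{-7}\le2\ln^2N$ for every unit $c$. The last claim follows by Cauchy–Schwarz. ∎

### S2 Proof of Theorem 3.1

For $w\in\mathbb C$ and independent uniform $x,y\in\{\pm1\}^D$, define
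$$[f,g]_w=E\Big[f(x)g(y)\prod_l(1+wx_ly_l)\Big].$$
We use three classical facts.

- For real $|b|\le1$, $|[f,g]_{ib}|\le\|f\|_{1+b^2}\|g\|_{1+b^2}$. This is the tensorized two-point inequality of Beckner (1975).
- A polynomial $h$ of degree $d$ in uniform signs satisfies $Eh^4\le9^d(Eh^2)^2$ (Bonami, 1970).
- The logarithm of the maximum modulus of a polynomial on $|w|=s$ is convex in $\ln s$ (Hadamard's three-circles theorem).

Put $c_1=1/(256\cdot648^2)$, $c_0=c_1/20$ and $k=c_1D$. Choose $C_0$ so that $72\rho\le1/2$. It suffices to treat deterministic protocols.

**Truncation.** Each transcript corresponds to a rectangle $R=A\times B$. Let $f_R$ be the density, relative to the uniform law, of a random row of a uniform table from $A$. Define $g_R$ likewise from $B$. Then $P_a(R)=P_0(R)[f_R,g_R]_a$ for $a\in[-1,1]$.

Let $f_R'=f_R1\{f_R\le e^k\}$, define $g_R'$ likewise, and set
$$F(w)=\sum_{R\text{ rejecting}}P_0(R)[f_R',g_R']_w .$$
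Clearly $P_\rho(\text{reject})\ge F(\rho)$.

Convexity and superadditivity of relative entropy give
$$E f_R\ln f_R+Eg_R\ln g_R\le N^{-1}\ln(1/P_0(R)).$$
The right side averages to at most $c_0D$. Any density $f$ satisfies $kE[f1\{f>e^k\}]\le Ef\ln f+1/e$. Therefore, for large $N$,
$$F(0)\ge P_0(\text{reject})-(c_0D+1)/k\ge P_0(\text{reject})-0.1.\tag{1}$$

**Growth.** Let $w=a+ib$ with $|w|\le1/2$, and put $b'=b/(1-|a|)$. In each coordinate,
$$1+wxy=|a|\big(1+\operatorname{sign}(a)xy\big)+(1-|a|)(1+ib'xy).$$
Thus $[f_R',g_R']_w$ is an average of terms $[\tilde f,\tilde g]_{ib'}$. Here $\tilde f,\tilde g$ are the restrictions obtained by fixing each coordinate, with probability $|a|$, to a uniform $x_l$ and to $y_l=\operatorname{sign}(a)x_l$.

Since $0\le\tilde f,\tilde g\le e^k$, Beckner's inequality gives
$$|[\tilde f,\tilde g]_{ib'}|\le e^{2kb'^2}(1+E\tilde f\,E\tilde g).$$
The average of $E\tilde f\,E\tilde g$ is $[f_R',g_R']_a\le P_a(R)/P_0(R)$. Summing over $R$ yields
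$$|F(w)|\le2e^{8k|w|^2}.\tag{2}$$

**Coefficients.** Write $F(w)=\sum_d\gamma_dw^d$ and $M_d=\binom Dd$. Let $\Phi_X$ be the $N\times M_d$ matrix of degree-$d$ multilinear monomials of the rows of $X$, and let $W=\Phi_X\Phi_Z^\top$. Then
$$\gamma_d=N^{-2}E_0[1_{\rm reject}\,u^\top Wv],$$
where $u,v\in\{0,1\}^N$ indicate the rows that survive truncation. Hence $|\gamma_d|\le E_0\|W\|/N$.

If $M_d\le\sqrt N$, then
$$E_0\|\Phi_X\|^2/N\le1+E_0\|\Phi_X^\top\Phi_X/N-\mathrm{Id}\|_F\le1+M_d/\sqrt N\le2,$$
so $|\gamma_d|\le2$.

If $M_d>\sqrt N$, we expand the trace according to which row and column indices coincide:
$$E_0\operatorname{tr}(WW^\top)^2\le N^4M_d+2N^3M_d^2+N^29^dM_d^2 .$$
This gives $|\gamma_d|\le2^{d+1}\sqrt{M_d}\,N^{-1/8}$.

**Interpolation.** Split $F-F(0)=F_1+F_2$ according to these two cases. For $|w|\le1/2$ we have $|F_1(w)|\le4|w|$. Cauchy–Schwarz gives $|F_2(w)|\le2N^{-1/8}e^{4|w|^2D}$, which equals $2N^{-1/16}$ on $|w|=\rho/72$. On $|w|=72\rho$, inequality (2) gives $|F_2|\le5N^{1/32}$.

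By the three-circles theorem, $|F_2(\rho)|\le4N^{-1/64}$. Together with (1),
$$P_\rho(\text{reject})\ge P_0(\text{reject})-0.1-4\rho-4N^{-1/64}\ge P_0(\text{reject})-1/4 .\qquad∎$$

### S3 Proofs of Lemma 4.1 and Theorem 5.1

*Lemma 4.1.* We may assume $H\le T$. Let $H_k=\ln(4|\mathcal F_k|)$. Appending a random seed to $x$ makes the machine's strategies deterministic.

Within entry $k$, the machine draws its strategy by exponential weights with rate $\gamma\le1$. Let $P_t$ be the probability of the realized recommendation given the context, and put $L_t=(1-Y_t)/(P_t+\gamma/2)$. Strategy $f$ is charged the loss $L_t1\{f(x_t)=r_t\}$. For the entry's best strategy $f^*$, of value $v$, the standard exponential-weights bound gives
$$\sum_t(1-Y_t)\le\sum_tL_t1\{f^*(x_t)=r_t\}+\gamma^{-1}\ln|\mathcal F_k|+\gamma\sum_tL_t .$$

Since $\gamma L_t\le\ln(1+\gamma(1-Y_t)/P_t)$, both
$$\exp\Big(\gamma\sum_t\big(L_t1\{f^*(x_t)=r_t\}-1+v\big)\Big)\quad\text{and}\quad\exp\Big(\gamma\sum_t(L_t-2)\Big)$$
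are supermartingales. By Ville's inequality, with probability at least $1-e^{-u}$,
$$sv-\sum_{t\le s}Y_t\le(H_k+2u)/\gamma+2\gamma s\quad\text{for all }s.$$

Restart this learner in epochs of length $2^l$, $l\ge0$, with $\gamma=\min\{1,\sqrt{H_k/2^l}\}$. Its largest deficit within epoch $l$ is at most $\sqrt{H_k2^l}(3+2U_l)$, where $P(U_l>u)\le e^{-u}$.

Put $s_k=TH_k/H$. On the first play of epoch $l$, grant entry $k$ a credit of $\sqrt{H_k2^l}\,(3+2\ln_+(s_k/2^l))$. Its index is its total reward plus credit, divided by its number of plays, and is infinite before its first play. Both players can compute the indices, and they always use an entry with the largest index.

Now let $v$ be the best value in the portfolio, attained in entry $k$. That entry's index is always at least $v-Z$, for a random variable $Z\ge 0$ with
$$EZ\le\sum_l2\sqrt{H_k/2^l}\min\{1,2^l/s_k\}=O(\sqrt{H/T}).$$
Consider any entry $k'$ that is played $T_{k'}$ times. Its index was at least $v-Z$ just before its last play. So its reward is at least $(T_{k'}-1)(v-Z)$ minus its credit, and its credit is $O(\sqrt{H_{k'}(T_{k'}+s_{k'})})$. Summing and applying Cauchy–Schwarz proves the lemma. ∎

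*Theorem 5.1.* The upper bound is Lemma 4.1 with one entry for each $g_j$.

For the lower bound, take $D=\lceil C(T/N+\ln N)\rceil$ with $C$ a large constant, and draw $(X,Z)\sim P_\rho$. In each round, $x$ and $z$ are the columns of $X$ and $Z$ at a common uniform index. Let $f_i(x)=x_i$, $g_j(r,z)=rz_j$ and $Y(a)=1\{a=1\}$. Then $V(f_i,g_j)=(1+X_i\cdot Z_j/D)/2$.

By Hoeffding's inequality, with probability $1-o(1)$ the planted pair has empirical correlation at least $2\rho/3$ and every other pair has at most $\rho/3$. Under $P_0$, the latter bound holds for all pairs.

Two parties holding the tables can simulate the game with public coins and two bits per round. They then exchange the indices selected in a uniformly random round, send the selected row of $X$, and accept if the pair's correlation exceeds $\rho/2$. This uses $2T+D+O(\ln N)\le c_0ND$ bits.

By Theorem 3.1, the selected pair is the planted one with probability at most $1/4+o(1)$. Proper players earn the value of their selected pair in expectation. Their regret is therefore at least $\rho T/12$, which has the claimed order. ∎

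### S4 Conventions and Proof of Theorem 5.2

Constants are fixed first, then $N$ is taken large, and then $T$. The symbol $O$ hides absolute constants, while $O_*$ may depend on the fixed constants.

**Types and summaries.** Replace $x$ by $(f_i(x))_i$ and $z$ by $(g_j(r,z))_{j,r}$. The context spaces are now finite and known to both players. Either player can send a bit directly, as its output, at regret at most one.

In Step 1, the players exchange $T^{1/3}$ contexts in this way. The empirical law $\hat P$ is within $T^{-1/7}$ of the truth in total variation, except with probability $o(1/T)$. Later estimates, message lengths and common random choices are rounded to precision $T^{-2}$ and also sent directly. All of this costs $o(\sqrt T)$. Messages about individual rounds use Lemma 3.1, padded to length at least $T^{1/3}$, so decoding errors are negligible.

Every summand below is bounded in terms of $N$ and the constants. So for large $T$, a fixed second-moment bound $v>0$ under $\hat P$ gives the bound $2v$ under the true law. By Bernstein's inequality, $O(vu/\varepsilon^2)$ samples then give accuracy $\varepsilon/8$ with probability $1-2e^{-u}$.

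**Covers.** Any finite family of events has a subfamily of at most $1/t$ events whose union contains each member up to probability $t$. To find it, keep adding any event with more than $t$ uncovered. We call the subfamily a *$t$-cover*.

**Designs.** Let $A_1,\dots,A_K$ be subsets of a finite set with measure $\mu$. There are weights $w_k\ge1/(2K)$, summing to one, such that $\omega=\sum_kw_k1_{A_k}$ satisfies
$$\int_{A_k}\omega^{-1}d\mu\le2\mu\Big(\bigcup_lA_l\Big)\quad\text{for all }k.$$
Indeed, maximize $\int_{\cup A_l}\ln\omega\,d\mu$, use the first-order condition, and average with the uniform weights.

We take $\mu$ to be $\hat P$ times counting measure on the binary output, and $A_k$ to be the graph of the $k$th policy over an event $U_k$. Play the policies with frequencies $w_k$ on a fixed schedule, and use only rounds in which the played policy's event occurs. Weighting rewards by $1_{A_k}/\omega$ estimates the reward of policy $k$ on $U_k$ without bias. The second moment is $O(\hat P(\bigcup_l U_l))$. We call this a *design*. Unless events are specified, each $U_k$ is the whole space.

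*Proof of Theorem 5.2.* Step 2 runs in stages with $\Delta_l=2^l\kappa\varepsilon/4$. The index $l$ decreases to $0$ from a value at which $\Delta_l\asymp T^{-1/5}$. In stage $l$, each $g_j$ is played for $O((\ln N+l)/\Delta_l^2)$ rounds against a design on its surviving partners, and the machine estimates their values. By Bernstein's inequality, the largest error $e_l$ satisfies
$$P(e_l>u\Delta_l)\le(16^lN)^{-u}\qquad(u\ge1).$$
Pairs whose estimates are more than $2\Delta_l$ below the best are discarded.

Let $G_l$ be $V^*$ minus the smallest surviving value. Then
$$G_l\le2\Delta_l+2e_l+\sum_{l'>l}2e_{l'}1\{e_{l'}>\Delta_{l'}\},$$
so $(EG_l^2)^{1/2}=O(\Delta_l)$. The first stage costs $o(\sqrt T)$. Step 2 therefore lasts $O(\delta^2T)$ rounds and has regret $O(N\ln N/(\kappa\varepsilon))=O(\varepsilon T)$. With probability $1-O(1/N)$, its output satisfies the hypotheses of Proposition 4.1.

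Step 3 has regret at most $\beta Nn\,EG_0+o(\sqrt T)=O(\varepsilon T)$.

Except on an event of probability $2\beta$, the best portfolio strategy is within $18\varepsilon$ of $V^*$. On that event it is within $G_0$. By Cauchy–Schwarz, its expected shortfall is $O(\varepsilon+\sqrt\beta\,\kappa\varepsilon)=O(\varepsilon)$. Lemma 4.1 adds $O(\sqrt{\beta TN\ln N})$.

The total is $O(\delta\sqrt{TN\ln N})$, and $\delta$ is arbitrary. ∎

### S5 Proof of Proposition 4.1

View $\mathcal E$ as a bipartite graph with rows $i$ and columns $j$, and let $(i^*,j^*)$ be an optimal edge. We choose small constants in the order
$$\beta,\ \alpha_1,\ \alpha_2,\ \alpha_3,\ \eta,\ 1/\tau,\ \theta,$$
each sufficiently small given those before it.

The procedure plays only edges of $\mathcal E$ and the blocks of Lemma 3.1 built from mixtures of edges. This gives the reward guarantee. We show that its expected length is at most $\beta^2Nn/2$ and that it succeeds with probability $1-o(1)$. If it reaches $\beta Nn$ rounds, we stop and return any edge. Markov's inequality then proves the proposition.

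Call the machine *quiet* if $\hat P(f_i\ne f_{i'})\le\alpha_2$ whenever $i,i'$ share a neighbour. Call the human *quiet* if $\hat P(\pi_{ij}\ne\pi_{ij'})\le\alpha_3$ whenever $(i,j),(i,j')\in\mathcal E$. A player who is not quiet can apply Lemma 3.1 to the average of two policies. One bit then costs $O(\alpha_2^{-2})$ rounds for the machine and $O(\alpha_3^{-2})$ for the human.

#### S5.1 One player is quiet

Suppose first that the machine is quiet. Components with fewer than $\ln N$ rows go directly into the portfolio, at complexity $O(N\ln\ln N)$.

In each other component, take a spanning tree on the rows, where adjacent rows share a column. Let $W$ be the event that more than $\sqrt{\alpha_2}N$ tree edges join rows that disagree. Then $\hat P(W)\le\sqrt{\alpha_2}$. Outside $W$, the relevant coordinates of $x$ can be encoded in $(h_2(\sqrt{\alpha_2})+o(1))N$ bits, where $h_2$ is the binary entropy.

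For each column $j$, take a design on its neighbours. Let $\mathrm{maj}_j(x)$ be the more likely recommendation, and let $\mu_j(x)$ be the probability of the other one. Let $t$ be the largest number such that $\hat P(\mu_j\ge t)\ge\alpha_1$ for some $j$. Either $t=0$ or $t\ge1/(2N)$. In the latter case, Lemma 3.1 sends a bit in $O(1/(t\alpha_1^2))$ rounds.

Define
$$J_j=W\cup\{\mu_j>t\},\qquad U_{ij}=\{f_i\ne\mathrm{maj}_j\}\setminus J_j.$$
Then $\hat P(J_j)\le2\alpha_1$. The design inequality gives $\hat P(U_{ij})\le4t$, and quietness gives $\hat P(U_{ij})\le2\alpha_2$. Up to a term depending only on $j$, the value of $(i,j)$ is
$$E[1_{J_j}Y(\pi_{ij})]-E[1_{U_{ij}}Y(g_j(\mathrm{maj}_j,z))]+E[1_{U_{ij}}Y(\pi_{ij})].$$

The machine estimates the first two terms alone, in $O(\alpha_1n)$ rounds per column. For the first it uses a design over $J_j$. For the second it uses the original design, under which $\mathrm{maj}_j$ has probability at least $1/2$.

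The third term vanishes if $t=0$. Otherwise, play a single design on all these edges, with events $U_{ij}$, for $O(n)$ rounds. On average only $O(tn)$ rounds are usable, and the machine recognizes them. It sends their positions, at $O(\ln N)$ bits each, and their encoded contexts. The human can then estimate every third term. The transmission takes $O(\alpha_1^{-2})(h_2(\sqrt{\alpha_2})+o(1))Nn$ rounds.

Add the estimated best edge of each column to the portfolio. The portfolio now contains an edge within $6\varepsilon$ of $V^*$.

If only the human is quiet, exchange rows and columns and omit the trees and $W$. In row $i$, her context is $(f_i(x),z)$. She estimates the first two terms alone, and reports the usable positions in $O(\alpha_1^{-2}n\ln N)$ rounds. There are $O(\alpha_3n)$ such positions on average. The machine sends the full $x$ for each, in $O(\alpha_3\alpha_2^{-2}Nn)$ rounds in total. Both cases meet the budget.

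#### S5.2 Neither player is quiet

Each bit now costs $O(\alpha_3^{-2})$ rounds, so it suffices to count bits. Extend $\hat P$ to $(x,r,z)$ by taking $r$ uniform and independent. Define
$$\langle\psi\rangle=\tfrac14E\sum_{r,a}ra\,Y(a)\,\psi(x,r,z),\qquad\text{so that}\qquad V(f,g)=V(0,g)+\langle fg\rangle .$$
Applying Lemma 3.2 to each player, write $f_i=p_i+\xi_i$ and $g_j=q_j+\zeta_j$. Note that $|\xi_i|=f_i\xi_i\le2$ and $|\zeta_j|=g_j\zeta_j\le2$.

The plan is to estimate every part of the value except one interaction between $\xi_i$ and $\zeta_j$. We then detect large interactions without identifying the row responsible.

**Step 1: Where the residuals interact.** For each column $j$, fix a neighbouring policy $f_j^0$. Take an $\eta^2$-cover of the events $\{f_i\ne f_j^0\}$ over the neighbours $i$, and let $I_j$ be its union. Call $f_j^0$ and the selected policies the *guides* of $j$. At each point of $I_j$, both recommendations are made by guides.

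A *box* is a set $(I_j\cap I_{j'})\times\{g_j\ne g_{j'}\}$, where $j,j'$ share a neighbour. Take an $\eta^2$-cover of the boxes, and let $m$ be the indicator of its union. For every row $i$, put
$$d_j(i)=\hat P(f_i\ne f_j^0,\ x\notin I_j)+\hat E[(1-m)|\xi_i\zeta_j|].$$
Call an edge *regular* if $d_j(i)\le35\eta$. We claim that only $O_*(N\ln^2N)$ edges are irregular.

Every edge satisfies $\hat E[|\xi_i|1_{I_j^c}]\le\hat E[f_j^0\xi_i1_{I_j^c}]+4\eta^2$. By Lemma 3.2, the right side is at most $5\eta^2$ after we discard $O_*(\ln^2N)$ edges per column.

For each row $i$, fix a remaining neighbour $j_0$. Take an $\eta$-cover of the events $\{g_j\ne g_{j_0}\}$ over the remaining neighbours, with union $W_i$. The same argument gives $\hat E[|\zeta_j|1_{W_i^c}]\le5\eta$ for all but $O_*(\ln^2N)$ of these neighbours.

For such an edge, $W_i^c$ contributes at most $10\eta$ to $\hat E[(1-m)|\xi_i\zeta_j|]$. Each selected event $\{g_{j'}\ne g_{j_0}\}$ contributes at most $20\eta^2$ outside its box and $4\eta^2$ inside it. There are at most $1/\eta$ such events. Hence $d_j(i)\le\eta^2+34\eta$, proving the claim.

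**Step 2: A large interaction yields a good strategy.** Let $C=\kappa/\eta^2$ and $\Lambda=2^{2+1/\eta^2}C$. For a function $\phi(x)$ with $|\phi|\le1$, consider
$$|\langle\phi1_{I_j}g_j\rangle|\le C\varepsilon,\tag{3}$$
$$|\langle m\phi\zeta_j\rangle|\le\Lambda\varepsilon.\tag{4}$$
For each inequality we construct $O_*(1)$ strategies, its *witnesses*, such that the inequality holds unless some witness has value above $V^*$. Their human parts do not depend on $\phi$.

For (3), split $\phi1_{I_j}$ into at most $\eta^{-2}$ disjoint pieces $\phi_i$, each supported where a guide $f_i$ differs from $f_j^0$. The witnesses are $((f_i+f_j^0)/2\pm\phi_i,\ g_j)$. Their midpoint has value at least $V^*-\kappa\varepsilon$. If neither exceeds $V^*$, then $|\langle\phi_ig_j\rangle|\le\kappa\varepsilon$, and summing gives (3).

For (4), consider a selected box $U\times W$, formed from columns $j_1,j_2$ with common neighbour $i$. Put $\bar f=f_i1_{U^c}$ and $\bar g=(g_{j_1}+g_{j_2})/2$. Include the witnesses of (3) for $f_i1_U$ in both columns. If none exceeds $V^*$, then $V(\bar f,\bar g)\ge V^*-2C\varepsilon$.

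For any $U'\times W'\subseteq U\times W$, the four strategies
$$(\bar f\pm\phi1_{U'},\ \bar g\pm\zeta_j1_{W'}/2)$$
are feasible, because $\bar f=0$ on $U$ and $\bar g=0$ on $W$. If none exceeds $V^*$, averaging opposite sign choices gives $|\langle\phi\zeta_j1_{U'\times W'}\rangle|\le4C\varepsilon$. Inclusion–exclusion over the selected boxes gives (4).

**Step 3: What can be measured.** Form a list $\mathcal L$ of $O_*(1)$ edges. It contains one edge $e_0$ and a $\theta$-cover of the events $\{\pi_e\ne\pi_{e_0}\}$. It also contains the edges joining the columns of each selected box to their guides.

An action is *common* at $(x,z)$ if some edge of $\mathcal L$ takes it, and *rare* otherwise. Each edge takes a rare action with probability at most $\theta$. Both actions are common wherever $m=1$. Let $V_{\rm c}$ and $\langle\cdot\rangle_{\rm c}$ count only rewards of common actions, and put $V_{\rm r}=V-V_{\rm c}$. Then $\langle m\psi\rangle_{\rm c}=\langle m\psi\rangle$.

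To sample, play each edge of $\mathcal L$ for $s$ rounds. For each round, the machine sends the recommendations of all edges in $\mathcal L$. The human keeps the round with probability one over the number of these edges that take the observed action, and reports her choices. This costs $O_*(s)$ and keeps at most $2s$ rounds on average.

For any $F(x,z,a)$, the sum of $FY/s$ over kept rounds has mean $E\sum_{a\text{ common}}F\,Y(a)$ and variance at most $E\sum_aF^2/s$. We use the following four measurements. The first three have accuracy $\varepsilon/8$ with probability $1-N^{-2}$.

- **(M1)** For a family $\Psi$ with $\hat E\psi^2\le v$, estimating all $\langle\psi\rangle_{\rm c}$ costs $O(vN\ln(N|\Psi|)/\varepsilon^2)$ bits. The machine sends $x$ for each kept round.

- **(M2)** Estimating all $V_{\rm c}(0,g_j)$, $\langle p_ig_j\rangle_{\rm c}$ and $\langle\xi_iq_j\rangle_{\rm c}$ costs $o(Nn)$ bits. The players exchange only their proxies $p$ and $q$.

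- **(M3)** Consider $O(N^2)$ deterministic strategies, each of which always agrees with one of at most $\eta^{-2}+1$ edges. Estimating their values $V_{\rm r}$ costs $(O(\theta\eta^{-2})+o(1))Nn$ bits. Here we play a design on $\mathcal E$ for $O(\eta^{-2}n)$ rounds. The human identifies the rounds with rare actions from the recommendations of $\mathcal L$, and the machine sends $x$ only for those.

- **(M4)** For $c\in\mathbb R^N$, let $v_c=1+\hat E(c\cdot\xi)^2$. With $O_*(v_cu/\varepsilon^2)$ expected bits in total, each $\langle m(c\cdot\xi)\zeta_j\rangle$ is estimated within $\varepsilon/8$ with probability $1-2e^{-u}$. For each kept round, the machine sends the $O_*(1)$ bits about $x$ that $m$ depends on. It also sends an unbiased integer rounding of $c\cdot\xi/\sqrt{v_c}$, in unary.

**Step 4: Removing tails.** In Steps 4–6 we sometimes *flag* a column, which ends its processing and gives it top priority. All columns are processed in parallel.

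Let $\mathcal N$ be a $1/2$-net of the unit sphere in $\mathbb R^N$, of size at most $5^N$. Put $A_c=\{|c\cdot\xi|>\ln N\}$. Start with $Q_j=\varnothing$, and use (M1) to estimate
$$\langle m(c\cdot\xi)\zeta_j1_{A_c\setminus Q_j}\rangle,\qquad c\in\mathcal N.\tag{5}$$
If some estimate exceeds $2\varepsilon$ in absolute value, add one such $A_c$ to $Q_j$ and repeat with fresh samples. Flag $j$ after $N$ additions. The second moments are $O(N^{-7})$, so the cost is negligible. Also $\hat P(Q_j)\le N^{-7}$.

Define
$$S_{ij}=\langle m\xi_i\zeta_j1_{Q_j^c}\rangle,\qquad S_j=(S_{ij})_i,\qquad\sigma=2(\Lambda\ln N+3)\varepsilon .$$

Suppose (4) holds for the functions used in the rest of this step. Then $j$ is not flagged. Otherwise the $N$ functions $(c\cdot\xi)1_{A_c\setminus Q_j}$ selected along the way have disjoint supports. Their signed sum, divided by $2\sqrt N$, is a function $\phi$ with $|\phi|\le1$ and $\langle m\phi\zeta_j\rangle\ge\sqrt N\varepsilon/2>\Lambda\varepsilon$.

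At termination, each quantity in (5) is at most $3\varepsilon$ in absolute value. Applying (4) to $(c\cdot\xi)1_{(A_c\cup Q_j)^c}/\ln N$ gives $|c\cdot S_j|\le\sigma/2$ for every $c\in\mathcal N$. Hence
$$\|S_j\|_2\le\sigma.\tag{6}$$

**Step 5: Fitting a bounded linear model.** Let $\mathcal A_j=\{i:d_j(i)\le41\eta\}$. For $D\subseteq I_j$, let $f_i^D$ equal $f_i$ on $D$ and $f_j^0$ elsewhere. Then
$$\begin{aligned}V(f_i^D,g_j)-S_{ij}={}&V_{\rm r}(f_i^D,g_j)+V_{\rm c}(0,g_j)+\langle p_ig_j\rangle_{\rm c}+\langle\xi_iq_j\rangle_{\rm c}\\&+\langle(1-m)\xi_i\zeta_j\rangle_{\rm c}+\langle m\xi_i\zeta_j1_{Q_j}\rangle\\&+\langle(f_i^{I_j}-f_i)g_j\rangle_{\rm c}+\langle(f_i^D-f_i^{I_j})g_j\rangle_{\rm c}.\end{aligned}$$

For $i\in\mathcal A_j$, we obtain an estimate $K^D_{ij}$ of this quantity within $\varepsilon$. The first term uses (M3), the next three use (M2), and the last four use (M1). The six terms that do not involve $D$ are estimated once, with $(O(\eta)+o(1))Nn$ bits. For regular edges, we likewise obtain an estimate $K_{ij}$ of $V(f_i,g_j)-S_{ij}$ within $\varepsilon$.

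Start with $D=I_j$. Look for $b_j\in\mathbb R$, a function $h_j$ with $|h_j|\le\tau\varepsilon$, and a vector $e$ with $\|e\|_2\le\sigma$, such that
$$|K^D_{ij}-b_j-\hat E[h_jf_i1_D]-e_i|\le2\varepsilon\qquad(i\in\mathcal A_j).\tag{7}$$
If they exist, stop and put $\mathcal X_j=\{i:|e_i|>\varepsilon\}$. This set has $O_*(\ln^2N)$ members.

Otherwise, convex separation gives a vector $c$ with $\sum_ic_i=0$ and $\|c\|_1=1$ such that $\phi=\sum_ic_if_i1_D$ satisfies
$$\sum_ic_iK^D_{ij}>\tau\varepsilon\hat E|\phi|+\sigma\|c\|_2+2\varepsilon.\tag{8}$$
Flag $j$ if $\hat E|\phi|>C/\tau$, or if the fit has now failed more than $2C$ times. If not, remove $\{|\phi|>1/(2C)\}$ from $D$ and try again with fresh samples.

Each removed set has probability at most $2C^2/\tau$. The repetitions therefore cost $(O(C^4/\tau+C\theta\eta^{-2})+o(1))Nn$ bits.

Suppose (6) holds, and that (3) holds for the functions used in the rest of this step. Then $j$ is not flagged. Indeed, (8) implies
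$$\langle\phi g_j\rangle=\sum_ic_iV(f_i^D,g_j)>\tau\varepsilon\hat E|\phi|+\varepsilon,$$
so $\hat E|\phi|\le C/\tau$ by (3). Applying (3) to $2C\phi1\{|\phi|\le1/(2C)\}$ shows that the part of $\phi$ on the removed set contributes more than $\varepsilon/2$. These parts have disjoint supports, so a sum of more than $2C$ of them would violate (3).

Let $\mathcal P_j$ be the portfolio of all witnesses for the functions used in Steps 4 and 5 for column $j$. Add every *splice* $(f_i1_D+f_{i'}1_{D^c},\ g_j)$ for the final $D$. The complexity of $\mathcal P_j$ is $O_*(N)$.

Call $j$ *good* if $\mathcal P_j$ contains a strategy of value at least $V^*-18\varepsilon$. We have shown that a column that is not good is unflagged so far and satisfies (6).

**Step 6: Scoring columns without identifying rows.** Draw $L=O_*(\ln\ln N)$ contexts from $\hat P$, with a sufficiently large constant. Group the rows into classes by the values at these contexts of $f_i$ and of $|\xi_i|$ rounded to a multiple of $\eta$. There are $(\ln N)^{O_*(1)}$ classes.

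Both $d_j(i)$ and $\hat E[h_jf_i1_D]$ are expectations over $x$ of known bounded functions of $(x,f_i(x),|\xi_i(x)|)$. Their sample versions $\tilde d_j(G)$ and $\tilde h_j(G)$ therefore depend only on the class $G$ of $i$.

Hash the rows independently and uniformly into $B=\lceil\ln^{30}N\rceil$ buckets. For each class $G$ and bucket $b$, define
$$c_i=1\{i\in G\}\big(1\{i\text{ hashes to }b\}-1/B\big).$$
Let $s_j(G,b)$ estimate $c\cdot S_j$. We use (M4) and subtract the contribution of $Q_j$, which (M1) estimates at negligible cost. In the same way, estimate $c\cdot S_j$ for one standard Gaussian vector $c$, which has $\|c\|_2^2\le2N$ with probability $1-o(1)$. Flag $j$ if this last estimate exceeds $\sigma\ln N$ in absolute value.

The expected sum of $v_c$ over all these vectors is $O(N)$. Taking $u=O_*(\ln\ln N)$ makes all estimates for any given column accurate with probability $1-o(1)$. The cost is $O_*(N\ln\ln N/\varepsilon^2)=o(Nn)$.

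Put $\sigma'=\sigma\ln^2N$. With probability $1-o(1)$, the Gaussian test flags a column with $\|S_j\|_2>\sigma'$ and does not flag one satisfying (6).

Now fix a column with $\|S_j\|_2\le\sigma'$. Call row $i$ *heavy* if $|S_{ij}|>\varepsilon/\ln^2N$. There are $O_*(\ln^{10}N)$ heavy rows. With probability $1-o(1)$, the following hold.

1. No two rows that are heavy or in $\mathcal X_j$ share a bucket.
2. For every heavy row, $\tilde d_j$ is accurate within $3\eta$ and $\tilde h_j$ within $\varepsilon$.
3. If $(G,b)$ contains a heavy row $i$, then $|s_j(G,b)-S_{ij}|\le2\varepsilon$. Otherwise $|s_j(G,b)|\le2\varepsilon$.

The first is a union bound and the second is Hoeffding's inequality. For the third, the terms $-1/B$ of the heavy rows contribute $o(\varepsilon)$. The other rows contribute a centred sum with variance at most $\sigma'^2/B$ and terms at most $\varepsilon/\ln^2N$. By Bernstein's inequality, it exceeds $\varepsilon/2$ in absolute value with probability $e^{-\Omega(\ln^2N)}$.

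Call $(G,b)$ *eligible* if $s_j(G,b)>2\varepsilon$, $\tilde d_j(G)\le38\eta$, and no member of $\mathcal X_j$ hashes to $b$. Define the priority
$$u_j=\max_{(G,b)\text{ eligible}}\big[b_j+\tilde h_j(G)+s_j(G,b)\big]+\max_{(i',j)\text{ regular}}\big[K_{i'j}-K^D_{i'j}\big].$$
An empty maximum is $-\infty$, and flagged columns have $u_j=+\infty$.

An eligible pair contains a heavy row $i\in\mathcal A_j\setminus\mathcal X_j$. By (7), its first bracket is within $7\varepsilon$ of $V(f_i^D,g_j)$. The second bracket is within $2\varepsilon$ of $V(f_{i'},g_j)-V(f_{i'}^D,g_j)$. Since $V$ is affine, the sum is within $9\varepsilon$ of the value of a splice. Hence:

(∗) *A column that is not good has $u_j<V^*-9\varepsilon$ with probability $1-o(1)$.*

**Step 7: The portfolio.** We return the union of the following.

- (a) All irregular edges, and all pairs $(i,j)$ with $i\in\mathcal X_j$.
- (b) In each unflagged column, the $\lceil(\sigma'/\varepsilon)^2\rceil+1$ regular edges with the largest $K_{ij}$, or all of them if there are fewer.
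- (c) The $\lfloor\beta N/2\rfloor$ columns of highest priority, each with all $N$ machine policies.
- (d) The portfolio $\mathcal P_j$ for one uniformly random column from (c).

Parts (a) and (b) contain $O_*(N\ln^6N)$ pairs. Grouped by column, they have complexity $O_*(N\ln\ln N)$ by concavity. The total complexity is thus at most $\beta N\ln N$. Summing the costs of Steps 3–6 gives an expected length of
$$\big(O(\alpha_3^{-2})(\eta+C^4/\tau+C\theta\eta^{-2})+o(1)\big)Nn\le\beta^2Nn/2 .$$

It remains to find a nearly optimal strategy in the portfolio. We may assume that $(i^*,j^*)$ is not in (a). If $j^*$ is flagged, then $u_{j^*}=\infty$. Otherwise, apart from an event of probability $o(1)$, we have $\|S_{j^*}\|_2\le\sigma'$ and properties 1–3 hold. There are two cases.

- If $S_{i^*j^*}\le4\varepsilon$, then $K_{i^*j^*}\ge V^*-5\varepsilon$. Either (b) contains the optimal edge, or it contains an edge with $K_{ij^*}\ge K_{i^*j^*}$ and $|S_{ij^*}|\le\varepsilon$. That edge has value at least $V^*-7\varepsilon$, and we are done.
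- If $S_{i^*j^*}>4\varepsilon$, then the class and bucket of $i^*$ are eligible. Taking $i'=i^*$ gives $u_{j^*}\ge V^*-9\varepsilon$.

So we may assume $u_{j^*}\ge V^*-9\varepsilon$. If $j^*$ is in (c), the portfolio contains the optimal pair. If not, every column in (c) has priority at least $V^*-9\varepsilon$. By (∗) and Markov's inequality, all but $o(N)$ of these columns are good, with probability $1-o(1)$. The column drawn in (d) is then good with probability $1-o(1)$, which completes the proof. ∎
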